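\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\I{\mathbf{I}}
\let\hat\widehat
\let\tilde\widetilde

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Proof of the Convergence Rate for Online Covariance
Estimation in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online batch-means estimator of Zhu, Chen and Wu recovers the limiting
covariance matrix of averaged stochastic gradient descent (SGD) from the iterates
alone. This paper gives a self-contained proof of its convergence rate in about
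two pages, moment bounds included. Summation by parts turns each block sum into a
martingale plus a small remainder, and orthogonality across batches finishes the
argument. The proof covers the overlapping and non-overlapping estimators
together, for the full range of step sizes and batch sizes. It uses no auxiliary
process and no products of matrices. The original proof relies on a quadratic
Taylor remainder that is missing from the stated hypotheses. We need only a weaker
remainder bound, and we show that the theorem is false without one. A short extra
step improves the optimized rate from $n^{-(1-\alpha)/4}$ to $n^{-(1-\alpha)/3}$,
where $\alpha$ is the step-size exponent.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many statistical parameters are defined as the minimizer of an expected loss,
\[
x^*=\underset{x\in\R^d}{\arg\min}\,F(x),\qquad F(x)=\E_{\xi\sim\Pi}f(x,\xi).
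\]
When independent observations $\xi_1,\xi_2,\ldots$ from $\Pi$ arrive one at a time,
$x^*$ can be estimated by stochastic gradient descent \citep{rm}. From a fixed
starting point $x_0$, it computes
\begin{equation}\label{eq:sgd}
x_k=x_{k-1}-\eta_k\nabla f(x_{k-1},\xi_k),\qquad k\ge1.
\end{equation}
Under regularity conditions the average $\bar x_n=n^{-1}\sum_{k=1}^nx_k$ is
asymptotically normal \citep{ruppert,pj}. Confidence intervals for $x^*$ are
therefore available once the limiting covariance matrix has been estimated.

We first recall what is known about this estimation problem. \citet{chen} proposed
a plug-in estimator, which needs Hessians, and a batch-means estimator, whose
batches depend on the final sample size. \citet{zcw} removed that dependence by
adapting the recursive scheme of \citet{wu} for stationary processes. Their
estimator has since been extended to Markovian data \citep{rb}, nonsmooth problems
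\citep{jiang} and Riemannian manifolds \citep{guan}. Faster rates for modified
estimators are given by \citet{nh} and \citet{wei}.

\subsection{Problem formulation}

Throughout, $\eta_k=\eta k^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$. The matrix
to be estimated is
\[
\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad
S=\E\left[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^T\right].
\]
The main theorem of \citet[Theorem 3.3]{zcw} concerns batches that start at the
times $\lfloor cm^\beta\rfloor$, where $\beta>1/(1-\alpha)$. It bounds the expected
operator-norm error of the online estimator by a multiple of
$n^{-1/(2\beta)}+n^{(\alpha-1)/2+1/(2\beta)}$. Our aim is a simple proof of this
bound.

The original proof makes three successive comparisons. It passes from the iterates
to an auxiliary linear process, from that process to the gradient noise, and from
the noise to an i.i.d.\ sequence, whose mixed fourth moments are then counted case
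by case. The first two comparisons rest on estimates for the products
$\prod_k(\I-\eta_kA)$ and their partial sums. In all it takes nine lemmas, a quoted
moment bound, and two lemmas from \citet{chen}. We know of no later proof that is
simpler. \citet{jiang} reduce their problem to a smooth one and then adapt the same
analysis. \citet{nh} treat a non-overlapping variant by means of a stationary
linearized process, frozen step sizes, mixing bounds and a matrix Bernstein
inequality.

In our proof the recursion \eqref{eq:sgd} is never solved. Two observations take
the place of the three comparisons.
\begin{enumerate}
\item The stochastic gradients in a block nearly telescope. So $A$ times a centered
block sum of iterates equals the block sum of the noise, up to a remainder that the
triangle inequality controls.
\item Center each squared noise sum at its conditional mean given the start of its
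batch. Different batches then contribute orthogonal terms. Inside a batch the
triangle inequality is again enough, so the overlap between blocks needs no
analysis.
\end{enumerate}

The tools are classical. Summation by parts is a standard way to study the full
average $\bar x_n$ \citep{pelletier,bm}, and it appears in the analysis of a
different recursive variance estimator by \citet{gb}. Approximating partial sums by
martingales goes back to \citet{gordin}, and \citet{wu} uses it for recursive
variance estimation under stationarity. Our contribution is to show that these
tools, applied block by block, give the whole theorem.

One correction to the statement is unavoidable. The proof of
\citet[Appendix C.1]{zcw} uses the bound $\nabla F(x)-A(x-x^*)=O(|x-x^*|^2)$, which
does not follow from the assumptions listed there. Under the listed assumptions
alone the expected error can tend to infinity (Proposition \ref{prop:counter}). We
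therefore make the condition explicit, and weaken its exponent from $2$ to
$1/\alpha$. Every case covered by the original proof is covered here.

\subsection{Organization and notation}

Section \ref{sec:online} recalls the two estimators and records the properties of
their batches. Section \ref{sec:theory} states the assumptions and results, and
Section \ref{sec:concl} concludes. The main theorem is proved in Appendices
\ref{app:lemmas} and \ref{app:main}. Appendices \ref{app:counter} and
\ref{app:sharp} prove two complements, on which the main theorem does not depend.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a
matrix, so that $|uv^T|=|u||v|$. The operator norm is $\|\cdot\|_2$, and
$\|X\|_{L^p}=(\E|X|^p)^{1/p}$. Let $\F_k=\sigma(\xi_1,\ldots,\xi_k)$ and
$\E_k=\E(\cdot\mid\F_k)$. Constants denoted by $C$, or implied by $\lesssim$,
$\asymp$ and $O(\cdot)$, may depend on the model, $d$, $x_0$ and the tuning
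parameters. They never depend on $n$ or on a time or batch index. Results of
\citet{zcw} are numbered as in the arXiv version.

\section{Online Approach}\label{sec:online}

\subsection{The two batch-means estimators}

Fix $c>0$ and $\beta>1/(1-\alpha)$, so that $\beta>2$. Batch $m$ starts at time
$a_m=\lfloor cm^\beta\rfloor$. If necessary, finitely many terms are changed or
removed to ensure $1=a_1<a_2<\cdots$. How this is done is immaterial, since we use
only $a_m\asymp m^\beta$ and $a_{m+1}-a_m\lesssim m^{\beta-1}$.

At time $n$, let $M$ be determined by $a_M\le n<a_{M+1}$. The batches are
\[
J_m=\{i\le n: a_m\le i<a_{m+1}\},\qquad 1\le m\le M.
\]
For $i\in J_m$, put $t_i=a_m$. The $i$-th block runs from $t_i$ to $i$. Its length
and its centered sum are
\[
l_i=i-t_i+1,\qquad V_i=\sum_{k=t_i}^i(x_k-\bar x_n).
\]
The overlapping and non-overlapping estimators of \citet{zcw} are
\[
\hat\Sigma_n=\frac{\sum_{i=1}^nV_iV_i^T}{\sum_{i=1}^nl_i},\qquad
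\hat\Sigma_{n,NOL}=\frac1n\sum_{m=1}^MV_{\max J_m}V_{\max J_m}^T.
\]

\subsection{Batch sizes and weights}

Let $b=n/M$ be the average batch length. Then $M\asymp n^{1/\beta}$ and
$b\asymp n^{1-1/\beta}$. Since $l_i\lesssim t_i^{1-1/\beta}$ and $1-1/\beta>1/2$,
\begin{equation}\label{eq:block}
\sum_{k=t_i}^ik^{-\theta}\lesssim t_i^{1-1/\beta-\theta}\lesssim b\,n^{-\theta}
\qquad(i\le n,\ 0\le\theta\le1/2).
\end{equation}
In particular, every block and every batch has length $O(b)$. In the other
direction, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:total}
\sum_{i=1}^nl_i\ge\frac12\sum_{m=1}^M(\#J_m)^2\ge\frac{n^2}{2M}=\frac{nb}2.
\end{equation}
Hence both estimators have the form $\sum_{i=1}^nw_iV_iV_i^T$, with deterministic
weights $w_i\ge0$ such that
\begin{equation}\label{eq:weights}
\sum_{i=1}^nw_il_i=1,\qquad
\sum_{i\in J_m}w_i\lesssim\frac1n\ \text{ for each }m,\qquad
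\sum_{i=1}^nw_i\lesssim\frac1b.
\end{equation}
Indeed, $\hat\Sigma_n$ has equal weights of size at most $2/(nb)$, while
$\hat\Sigma_{n,NOL}$ puts weight $1/n$ on the last index of each batch. The third
property follows by summing the second over $m$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Preamble: mean estimation model}

The idea is easiest to see for $f(x,\xi)=(\xi-x)^2/2$ with $\xi_k=x^*+e_k$. Here
\eqref{eq:sgd} can be rearranged as
\[
x_k-x^*=e_{k+1}+\frac{x_k-x_{k+1}}{\eta_{k+1}}.
\]
Sum this over a block of length about $b$ near time $n$. The noise contributes a
term of size $\sqrt b$. The fractions nearly telescope, and leave boundary terms
$(x_k-x^*)/\eta_k$ of size $n^{\alpha/2}$. Replacing the iterates by the noise thus
costs a relative error $(n^\alpha/b)^{1/2}$. Averaging over $M$ batches leaves a
fluctuation of size $M^{-1/2}$. These are the two terms of the theorem, and the
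proof in Appendix \ref{app:main} follows this outline for general $F$.

\subsection{Assumptions}

Define the error, the gradient noise and the Taylor remainder by
\[
\delta_k=x_k-x^*,\qquad
\epsilon_k=\nabla F(x_{k-1})-\nabla f(x_{k-1},\xi_k),\qquad
r(x)=\nabla F(x)-A(x-x^*).
\]

\begin{assumption}\label{ass:F}
The function $F$ is differentiable and $\mu$-strongly convex for some $\mu>0$, its
gradient is $L$-Lipschitz, and the Hessian $A=\nabla^2F(x^*)$ exists.
\end{assumption}

\begin{assumption}\label{ass:noise}
For every $k\ge0$ we have $\E_k\epsilon_{k+1}=0$,
\[
\left\|\E_k(\epsilon_{k+1}\epsilon_{k+1}^T)-S\right\|_2
\le C(|\delta_k|+|\delta_k|^2),\qquad
\E_k|\epsilon_{k+1}|^4\le C(1+|\delta_k|^4).
\]
\end{assumption}

\begin{assumption}\label{ass:r}
As $x\to x^*$, $|r(x)|=O(|x-x^*|^{1/\alpha})$.
\end{assumption}

Assumption \ref{ass:F} implies $\mu\I\preceq A\preceq L\I$ and
$|r(x)|\le2L|x-x^*|$. Since $1/\alpha>1$, the bound in Assumption \ref{ass:r} then
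holds on all of $\R^d$.

\begin{remark}[Comparison with the original hypotheses]
Assumptions \ref{ass:F} and \ref{ass:noise} are those of \citet{zcw}, who obtain
$\E_k\epsilon_{k+1}=0$ from regularity conditions on $f$. Because $1/\alpha<2$,
Assumption \ref{ass:r} is strictly weaker than the quadratic bound used in their
Appendix C.1. The proof of their Lemma B.2 also uses a mean-square Lipschitz bound
for $\nabla f(\cdot,\xi)$. We do not need that bound.
\end{remark}

\subsection{Convergence properties of the estimators}

\begin{theorem}[Theorems 3.3 and 3.5 of Zhu, Chen and Wu]\label{thm:main}
Let $\eta>0$, $c>0$, $1/2<\alpha<1$ and $\beta>1/(1-\alpha)$. Under Assumptions
\ref{ass:F}--\ref{ass:r}, both $\hat\Sigma=\hat\Sigma_n$ and
$\hat\Sigma=\hat\Sigma_{n,NOL}$ satisfy
\[
\E\|\hat\Sigma-\Sigma\|_2\lesssim n^{-1/(2\beta)}+n^{(\alpha-1)/2+1/(2\beta)}.
\]
In particular, the choice $\beta=2/(1-\alpha)$ gives the rate $n^{-(1-\alpha)/4}$.
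\end{theorem}

The next result shows that Assumption \ref{ass:r} cannot be dropped, whatever the
tuning parameters are.

\begin{proposition}\label{prop:counter}
Let $\eta,c,\alpha,\beta$ be as in Theorem \ref{thm:main}, and choose $p$ in the
nonempty interval $1<p<(1-1/\beta)/\alpha$. There is a model with $d=1$ and
$\Sigma=1$ that satisfies Assumptions \ref{ass:F} and \ref{ass:noise} and
$|r(x)|\le|x-x^*|^p$, and in which, for large $n$,
\[
\E\hat\Sigma_n\gtrsim n^{1-1/\beta-\alpha p}\longrightarrow\infty.
\]
\end{proposition}

Every $p\in(1,1/\alpha)$ is allowed here once $\beta$ is large. So $1/\alpha$ is
the smallest exponent in Assumption \ref{ass:r} for which Theorem \ref{thm:main}
holds over the whole range of $\beta$.

The same method gives more if the boundary terms of the summation by parts are kept
with the martingale. The second term of the bound is then squared.

\begin{proposition}\label{prop:sharp}
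Under the conditions of Theorem \ref{thm:main}, both estimators satisfy
\[
\E\|\hat\Sigma-\Sigma\|_2\lesssim n^{-1/(2\beta)}+n^{\alpha-1+1/\beta}.
\]
In particular, the choice $\beta=3/(2(1-\alpha))$ gives the rate
$n^{-(1-\alpha)/3}$.
\end{proposition}

\begin{remark}
The exponent $(1-\alpha)/3$ has appeared before. \citet[Proposition 3.1]{zcw} find
it for the non-overlapping estimator in the mean estimation model. \citet{nh} give
it for a non-overlapping variant, assuming a Lipschitz Hessian and sub-Gaussian
noise. Proposition \ref{prop:sharp} obtains it for both of the original estimators
under a fourth-moment condition.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

The convergence rate of the online batch-means estimator follows from a
fourth-moment bound, one summation by parts, and orthogonality across batches. The
weights enter only through \eqref{eq:weights}, so any other weighting of the blocks
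with those properties has the same guarantees. We have kept $d$ fixed and have not
tracked the constants. It would be useful to know whether the argument also
shortens the Markovian and nonsmooth analyses, where the block sums carry further
remainder terms.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

Both lemmas use only Assumptions \ref{ass:F} and \ref{ass:noise}. The bounds in the
first are well known; see \citet{bm} and \citet{chen} for the iterates. We derive
both from one form of the $2$-smoothness of $L^4$ \citep[cf.][]{pinelis}.

\begin{lemma}\label{lem:moments}
For all $k\ge1$ and $1\le s\le t$,
\[
\|\delta_k\|_{L^4}\lesssim k^{-\alpha/2},\qquad
\Big\|\sum_{j=s}^t\epsilon_{j+1}\Big\|_{L^4}\lesssim(t-s+1)^{1/2}.
\]
\end{lemma}

\begin{proof}
Squaring $|u|^2+2u^Tv+|v|^2$ and using $4|u||v|^3\le2|u|^2|v|^2+2|v|^4$ gives
\[
|u+v|^4\le|u|^4+4|u|^2u^Tv+8|u|^2|v|^2+3|v|^4.
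\]
Let $u,v$ be random vectors in $L^4$ with $\E(v\mid u)=0$. The second term then has
mean zero, and Cauchy--Schwarz applied to the third yields
\begin{equation}\label{eq:smooth}
\|u+v\|_{L^4}^2\le\|u\|_{L^4}^2+4\|v\|_{L^4}^2.
\end{equation}
Take $u=\delta_{k-1}-\eta_k\nabla F(x_{k-1})$ and $v=\eta_k\epsilon_k$, so that
$u+v=\delta_k$. Assumption \ref{ass:F} gives
$|u|^2\le(1-2\mu\eta_k+L^2\eta_k^2)|\delta_{k-1}|^2$, and Assumption
\ref{ass:noise} gives $\|\epsilon_k\|_{L^4}^2\lesssim1+\|\delta_{k-1}\|_{L^4}^2$.
By induction every $\delta_k$ is in $L^4$, and
\[
\|\delta_k\|_{L^4}^2\le(1-2\mu\eta_k+C\eta_k^2)\|\delta_{k-1}\|_{L^4}^2+C\eta_k^2.
\]
Put $h_k=\|\delta_k\|_{L^4}^2/\eta_k$. Since
$\eta_{k-1}/\eta_k=1+O(1/k)=1+o(\eta_k)$, for all large $k$ we have
\[
h_k\le(1-\mu\eta_k)h_{k-1}+C\eta_k\le\max(h_{k-1},C/\mu).
\]
So $h_k$ is bounded, which is the first claim. Consequently $\|\epsilon_k\|_{L^4}$
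is bounded, and the second claim follows by applying \eqref{eq:smooth} once for
each summand.
\end{proof}

\begin{lemma}\label{lem:abel}
For all $1\le s\le t$,
\begin{equation}\label{eq:key}
A\sum_{k=s}^t\delta_k=\sum_{k=s}^t\epsilon_{k+1}-\sum_{k=s}^tr(x_k)+G_{s,t},
\qquad\text{where }\ \|G_{s,t}\|_{L^2}\lesssim t^{\alpha/2}.
\end{equation}
\end{lemma}

\begin{proof}
The update \eqref{eq:sgd} says that
$(\delta_k-\delta_{k+1})/\eta_{k+1}=A\delta_k+r(x_k)-\epsilon_{k+1}$. Summing over
$k$ gives the identity, with
\begin{equation}\label{eq:abel}
G_{s,t}=\sum_{k=s}^t\frac{\delta_k-\delta_{k+1}}{\eta_{k+1}}
=\frac{\delta_s}{\eta_s}-\frac{\delta_{t+1}}{\eta_{t+1}}
+\sum_{k=s}^t\Big(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Big)\delta_k.
\end{equation}
Since $0<\eta_{k+1}^{-1}-\eta_k^{-1}\lesssim k^{\alpha-1}$, Lemma \ref{lem:moments}
gives
$\|G_{s,t}\|_{L^2}\lesssim t^{\alpha/2}+\sum_{k=1}^tk^{\alpha/2-1}\lesssim
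t^{\alpha/2}$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claimed bound is of the order of
\[
\rho=M^{-1/2}+(n^\alpha/b)^{1/2},
\]
and $\rho\lesssim1$ because $\alpha<1-1/\beta$.

\medskip
\noindent{\bf Step 1:} Replace each block sum by a martingale.\\
Since $2/\alpha<4$, Assumption \ref{ass:r} and Lemma \ref{lem:moments} give
\begin{equation}\label{eq:r}
\|r(x_k)\|_{L^2}\lesssim\|\delta_k\|_{L^4}^{1/\alpha}\lesssim k^{-1/2}.
\end{equation}
For $(s,t)=(1,n)$, each of the three terms on the right of \eqref{eq:key} is
therefore $O(\sqrt n)$ in $L^2$. Thus $\|A(\bar x_n-x^*)\|_{L^2}\lesssim n^{-1/2}$.
For $(s,t)=(t_i,i)$, the same identity gives $AV_i=Z_i+R_i$, where
\[
Z_i=\sum_{k=t_i}^i\epsilon_{k+1},\qquad
R_i=G_{t_i,i}-\sum_{k=t_i}^ir(x_k)-l_iA(\bar x_n-x^*).
\]
By the two lemmas, \eqref{eq:r} and \eqref{eq:block}, uniformly in $i\le n$,
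\begin{equation}\label{eq:ZR}
\|Z_i\|_{L^4}\lesssim\sqrt b,\qquad
\|R_i\|_{L^2}\lesssim n^{\alpha/2}+b\,n^{-1/2}=\sqrt b\,\rho.
\end{equation}

\medskip
\noindent{\bf Step 2:} Center at the start of the batch.\\
Let $D_i=Z_iZ_i^T-\E_{t_i}(Z_iZ_i^T)$. Martingale differences are conditionally
orthogonal, so $AV_iV_i^TA-l_iS=D_i+H_i$ with
\[
H_i=Z_iR_i^T+R_iZ_i^T+R_iR_i^T
+\sum_{k=t_i}^i\E_{t_i}\left[\E_k(\epsilon_{k+1}\epsilon_{k+1}^T)-S\right].
\]
By Assumption \ref{ass:noise} and Lemma \ref{lem:moments}, the $k$-th term of the
last sum has expected norm $O(k^{-\alpha/2})$. Then \eqref{eq:ZR} and
\eqref{eq:block} give
\[
\E|H_i|\lesssim b\rho+b\rho^2+b\,n^{-\alpha/2}\lesssim b\rho,
\]
where we used $n^{-\alpha/2}\le n^{-1/4}\lesssim M^{-1/2}$.

\medskip
\noindent{\bf Step 3:} Sum over the batches.\\
Let $\Delta_m=\sum_{i\in J_m}w_iD_i$. Since $\sum_iw_il_i=1$ and $A\Sigma A=S$,
\[
A(\hat\Sigma-\Sigma)A=\sum_{m=1}^M\Delta_m+\sum_{i=1}^nw_iH_i.
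\]
The matrix $\Delta_m$ is $\F_{a_{m+1}}$-measurable and $\E_{a_m}\Delta_m=0$. Hence
$\Delta_1,\ldots,\Delta_M$ are orthogonal in $L^2$. Moreover
$\|D_i\|_{L^2}\le\|Z_i\|_{L^4}^2\lesssim b$, so \eqref{eq:weights} gives
$\|\Delta_m\|_{L^2}\lesssim b/n=1/M$. Using $\|A^{-1}\|_2\le1/\mu$ and
$\sum_iw_i\lesssim1/b$, we conclude that
\[
\mu^2\,\E\|\hat\Sigma-\Sigma\|_2
\le\Big(\sum_{m=1}^M\|\Delta_m\|_{L^2}^2\Big)^{1/2}+\sum_{i=1}^nw_i\,\E|H_i|
\lesssim M^{-1/2}+\rho\lesssim\rho.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Averaged SGD is known to be sensitive to the smoothness of $F$ at $x^*$.
\citet{pj} impose a H\"older-type bound on $r$, and \citet{root} gives a
counterexample for averaging under weak smoothness. In the example below the
remainder has a fixed sign. It produces a bias that changes with time, which
centering at $\bar x_n$ cannot remove.

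\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}$, and set
\[
g(x)=\tfrac14\min(|x|^p,1),\qquad F(x)=\int_0^x(u-g(u))\,du,\qquad
f(x,\xi)=F(x)-\xi x.
\]
Since $1<p<2$, the function $g$ is $\frac12$-Lipschitz and $g'(0)=0$. So Assumption
\ref{ass:F} holds with $\mu=1/2$, $L=3/2$, $x^*=0$ and $A=1$, and $r=-g$. Since
$\epsilon_k=\xi_k$, Assumption \ref{ass:noise} holds with $S=1$. Put
$q=\alpha p/2$, so that $\alpha<2q<1-1/\beta$.

\medskip
\noindent{\bf Step 1:} Show that $\E g(x_k)\asymp k^{-q}$.\\
The upper bound follows from Lemma \ref{lem:moments}. For the lower bound, use
$xF'(x)\le3x^2/2$ to get
\[
\E x_k^2=\E\big(x_{k-1}-\eta_kF'(x_{k-1})\big)^2+\eta_k^2
\ge(1-3\eta_k)\E x_{k-1}^2+\eta_k^2.
\]
The numbers $z_k=\E x_k^2/\eta_k$ are positive. As $\eta_{k-1}\ge\eta_k$, for large
$k$ they satisfy $z_k\ge(1-3\eta_k)z_{k-1}+\eta_k\ge\min(z_{k-1},1/3)$. Thus
$\E x_k^2\gtrsim k^{-\alpha}$. The Paley--Zygmund inequality and Lemma
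\ref{lem:moments} now give
\[
\P\big(x_k^2\ge\tfrac12\E x_k^2\big)\ge\frac{(\E x_k^2)^2}{4\,\E x_k^4}\gtrsim1,
\]
and $g(x_k)\gtrsim k^{-q}$ on this event.

\medskip
\noindent{\bf Step 2:} Bound the means of the early blocks from below.\\
Lemma \ref{lem:abel} does not use Assumption \ref{ass:r}, so
\[
\E\sum_{k=s}^tx_k=\sum_{k=s}^t\E g(x_k)+O(t^{\alpha/2}).
\]
Taking $(s,t)=(1,n)$ shows that $\E\bar x_n\le C_1n^{-q}$ for some constant
$C_1>0$. By Step 1 there is a fixed $\kappa\in(0,1)$ such that
$\E g(x_k)\ge(C_1+1)n^{-q}$ whenever $k\le\kappa n$. Therefore
\[
\E V_i\ge l_in^{-q}-Cn^{\alpha/2}\qquad(i\le\kappa n).
\]
Applying \eqref{eq:total} at time $\lfloor\kappa n\rfloor$ gives
$\sum_{i\le\kappa n}l_i\gtrsim nb$ for large $n$. Also
$n^{\alpha/2}\le n^q=o(bn^{-q})$. Hence $\sum_{i\le\kappa n}\E V_i\gtrsim n^{1-q}b$.
Finally, by the Jensen and Cauchy--Schwarz inequalities and
$\sum_{i\le n}l_i\lesssim nb$,
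\[
\E\hat\Sigma_n\ge\frac{\big(\sum_{i\le\kappa n}\E V_i\big)^2}{n\sum_{i\le n}l_i}
\gtrsim b\,n^{-2q}\asymp n^{1-1/\beta-\alpha p}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $Q_i=\delta_{t_i}/\eta_{t_i}-\delta_{i+1}/\eta_{i+1}$ be the boundary part of
$G_{t_i,i}$ in \eqref{eq:abel}. Put $\tilde Z_i=Z_i+Q_i$ and $\tilde R_i=R_i-Q_i$.
We have $\|Q_i\|_{L^4}\lesssim n^{\alpha/2}\lesssim\sqrt b$, and the $k$-th term of
the last sum in \eqref{eq:abel} has $L^2$ norm $O(k^{\alpha/2-1})=O(k^{-1/2})$.
Hence
\[
\|\tilde Z_i\|_{L^4}\lesssim\sqrt b,\qquad
\|\tilde R_i\|_{L^2}\lesssim b\,n^{-1/2}=\sqrt b\,M^{-1/2},
\]
and $\tilde Z_i$ is $\F_{i+1}$-measurable. Repeat Steps 2 and 3 of Appendix
\ref{app:main} with $\tilde Z_i$, $\tilde R_i$ and $M^{-1/2}$ in place of $Z_i$,
$R_i$ and $\rho$. The only change is that $H_i$ gains the term
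\[
\E_{t_i}(\tilde Z_i\tilde Z_i^T-Z_iZ_i^T)=\E_{t_i}(Q_iZ_i^T+Z_iQ_i^T+Q_iQ_i^T).
\]
It suffices to show that this term has expected norm $O(n^\alpha)$, for it then adds
$O(n^\alpha/b)=O(n^{\alpha-1+1/\beta})$ to the error. We already know that
$\E|Q_i|^2\lesssim n^\alpha$. Since $\E_{t_i}Z_i=0$, we also have
$\E_{t_i}(Q_iZ_i^T)=-\E_{t_i}(\delta_{i+1}Z_i^T)/\eta_{i+1}$. So it remains to
prove that $\E|\Gamma_k|\lesssim1$ uniformly in $1\le s\le k$, where
\[
\Gamma_k=\E_s(\delta_kN_k^T),\qquad N_k=\sum_{j=s+1}^k\epsilon_j.
\]
From $\delta_{k+1}=(\I-\eta_{k+1}A)\delta_k+\eta_{k+1}(\epsilon_{k+1}-r(x_k))$ and
$\E_k\epsilon_{k+1}=0$, we get
\[
\Gamma_{k+1}=(\I-\eta_{k+1}A)\Gamma_k
+\eta_{k+1}\E_s\left[\epsilon_{k+1}\epsilon_{k+1}^T-r(x_k)N_k^T\right].
\]
The bracket has bounded expected norm, because Lemma \ref{lem:moments} and
\eqref{eq:r} give $\E|\epsilon_{k+1}|^2\lesssim1$ and
$\|r(x_k)\|_{L^2}\|N_k\|_{L^2}\lesssim k^{-1/2}k^{1/2}$. Fix $k_0$ with
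$L\eta_{k_0}\le1$. For $k\ge\max(s,k_0)$,
\[
\E|\Gamma_{k+1}|\le(1-\mu\eta_{k+1})\E|\Gamma_k|+C\eta_{k+1}
\le\max(\E|\Gamma_k|,C/\mu).
\]
Since $\Gamma_s=0$ and only finitely many pairs satisfy $s\le k\le k_0$, the uniform
bound follows.
\end{proof}

\end{document}
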